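# Regular Convex Sets and the Solvability of Set-valued Strong Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ram and Lal stated an existence theorem for strongly pseudomonotone vector equilibrium problems on a compact convex set $K$, with lower semicontinuity required in the first argument instead of the second. We show that its validity depends on whether $K$ is regular, that is, whether every semicontinuous affine function on $K$ is continuous. On every nonregular $K$ we construct a bi-affine, skew-symmetric counterexample that does not even have approximate solutions. On every regular $K$ we prove the theorem for set-valued variational inequalities. We also prove it there for skew-symmetric bifunctions and for bifunctions with finite slopes, provided that the hypotheses hold on all of $K$ and, in the set-valued case, that the values are compact and the hemicontinuity is of upper type. Regularity is therefore the exact condition for each of these three classes. The main tool is a characterization of regular sets by a line segment principle.

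**MSC:** 90C33; 46A55; 52A07

**Keywords:** equilibrium problem; KKM-mapping; lower semicontinuity; regular cone; line segment principle

## 1. Introduction

Let $K$ be a compact convex subset of a locally convex space, let $C$ be a closed convex pointed cone in a locally convex space $Y$, and let $F:K\times K\to 2^Y$. The set-valued strong vector equilibrium problem asks for $x_0\in K$ with
$$F(x_0,y)\nsubseteq -C\setminus\{0\},\quad\forall y\in K.$$

Chen and Hou [3] drew attention to the lack of existence results for strong vector variational inequalities. Fang and Huang [8] obtained such results, and Kazmi and Khan [10] and Kum and Wong [12] extended them to bifunctions. Under pseudomonotonicity the usual argument, as in the scalar theory [2], applies Fan's lemma to the sets
$$B(y)=\{x\in K:F(y,x)\subseteq -C\}.$$
These sets are closed when $F$ is lower semicontinuous in its *second* argument. Later refinements assume closedness of level sets directly, pass to regularized bifunctions, or weaken the monotonicity; see [1, 4, 5].

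Working with the self-segment-dense sets of László and Viorel [13], Ram and Lal [15, Theorem 4.2] stated a result of a different kind. It requires lower semicontinuity in the *first* argument and no semicontinuity in the second. The proof in [15] treats $B(y)$ as closed, which does not follow from this hypothesis. In the scalar case the hypothesis is also opposite to the upper semicontinuity in Ky Fan's inequality. It is thus natural to ask on which sets $K$ such a theorem can hold.

The answer involves Krasnosel'skii's regular cones [11]. We call $K$ *regular* if its cone of nonnegative continuous affine functions is regular. Our results are the following.

* If $K$ is not regular, the theorem fails on $K$ by almost the largest possible margin. For every $\varepsilon>0$ there is a bi-affine, skew-symmetric $f:K\times K\to[-1,1]$ that satisfies all the hypotheses and has $\inf_y f(x,y)\le-1+\varepsilon$ for every $x$ (Theorem 4.1).
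* If $K$ is regular, the theorem holds as stated for set-valued variational inequalities whose linear operators are not assumed continuous (Theorem 4.8).
* If $K$ is regular, it holds for admissible bifunctions that are skew-symmetric or have finite slopes (Theorem 4.6). Admissibility means that the hypotheses hold on all of $K$, with compact values and upper hemicontinuity.

For instance, on $\{x\in\mathbb R^{\mathbb N}:x\ge0,\ \sum x_n^p\le1\}$ every admissible problem is solvable when $p=2$, but not when $p=1$. We do not decide whether every admissible problem is solvable on every regular set; see Remark 4.10.

The proofs rest on Theorem 3.2: $K$ is regular exactly when each point in the closure of a relatively open convex subset can be reached from inside that subset along a segment. In finite dimensions this property follows from the classical line segment principle [16, Theorem 6.1]. Related continuity questions for convex and quasiconvex functions are treated in [6, 17] on finite-dimensional domains and in [14] on Baire topological vector spaces. We have not found the characterization for compact convex sets in the literature.

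Section 2 contains the definitions and some examples. The line segment principle is proved in Section 3, and the counterexample and the existence theorems in Section 4.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Hausdorff locally convex spaces, and $C\ne\{0\}$ is a closed convex pointed cone in $Y$, possibly with empty interior. Except in Theorem 4.7, $K\subset X$ is nonempty, compact and convex. Open sets and interiors in $K$ are relative to $K$. Affine functions are real-valued and need not be continuous. The space of continuous affine functions on $K$, with the supremum norm, is denoted by $A(K)$. Set-valued maps have nonempty values.

We seek $x_0\in K$ such that
$$F(x_0,y)\nsubseteq -C\setminus\{0\},\quad\forall y\in K. \tag{2.1}$$
Our existence theorems give the stronger conclusion
$$F(x_0,y)\cap C\neq\emptyset,\quad\forall y\in K. \tag{2.2}$$

**Definition 2.1.** A map $G:K\to2^Y$ is *$C$-convex* if $G(tx+(1-t)z)\subseteq tG(x)+(1-t)G(z)-C$ for all $x,z\in K$ and $t\in[0,1]$. A bifunction $F$ is

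(i) *$C$-strongly pseudomonotone* if $F(x,y)\nsubseteq-C\setminus\{0\}$ implies $F(y,x)\subseteq-C$;

(ii) *skew-symmetric* if $F(y,x)=-F(x,y)$ for all $x,y$;

(iii) *variational* if $F(x,y)=\{L(y-x):L\in T(x)\}$, where each $T(x)$ is a set of linear, not necessarily continuous, maps from $X$ to $Y$.

**Definition 2.2.** A map $G$ is *$C$-lower semicontinuous* ($C$-l.s.c.) at $x$ if, for each open $V$ meeting $G(x)$, the set $G(x')$ meets $V+C$ for all $x'$ near $x$. It is *$C$-upper semicontinuous* ($C$-u.s.c.) at $x$ if, for each open $V\supseteq G(x)$, we have $G(x')\subseteq V+C$ for all $x'$ near $x$.

The two notions coincide for single-valued maps. Taking $V=Y\setminus(-C)$ or $V=Y\setminus C$ shows that each of the following properties passes from $x$ to nearby points:

* $G(x)\nsubseteq-C$, if $G$ is $C$-l.s.c. at $x$;
* $G(x)\nsubseteq C$, if $G$ is $(-C)$-l.s.c. at $x$;
* $G(x)\cap C=\emptyset$, if $G$ is $(-C)$-u.s.c. at $x$.

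A dense set $D\subseteq K$ is *self-segment-dense* if $D\cap[x,y]$ is dense in $[x,y]$ for all $x,y\in D$. For such $D$, [15, Theorem 4.2] asserts that (2.1) is solvable under the following conditions:

**(H1)** $F(x,x)=\{0\}$ for all $x\in D$;

**(H2)** $F$ is $C$-strongly pseudomonotone;

**(H3)** for all $x,y\in K$, the map $[0,1]\ni t\mapsto F(x+t(y-x),y)$ is $(-C)$-l.s.c. at $0$;

**(H4)** $F(x,\cdot)$ is $C$-convex for all $x\in D$;

**(H5)** $F(\cdot,y)$ is $C$-l.s.c. at each point of $K$ if $y\in D$, and at each point of $K\setminus D$ for every $y\in K$.

For nonlinear bifunctions, two obstructions appear already on an interval.

**Example 2.3.** Let $Y=\mathbb R$ and $C=[0,\infty)$.

(a) Take $K=[0,1]$, $D=(0,1]$, and $f(x,y)=y-x$ except that $f(0,0)=-1$. Then (H1)–(H5) hold, but $f(x,0)<0$ for every $x$.

(b) Take $D=K=[-1,1]$. Put $s(x,y)=|y|-|x|$ for $x\ne0$, put $s(0,y)=y$, and let $F(x,y)=[-|x-y|,\,s(x,y)]$. The left endpoint is continuous, which gives (H3). The right endpoint vanishes on the diagonal, is lower semicontinuous in $x$, is convex and continuous in $y$, and satisfies $s(x,y)+s(y,x)\le0$. This gives the other conditions, and also the hypotheses of [15, Theorem 3.2]. Yet (2.1) has no solution, since $s(x,0)<0$ for $x\neq0$ and $s(0,-1)<0$.

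The next definition removes these obstructions, so that the role of $K$ can be studied.

**Definition 2.4.** A bifunction $F$ is *admissible* if it has compact values and satisfies (H1)–(H5) with $D=K$ and with "$(-C)$-u.s.c." in place of "$(-C)$-l.s.c." in (H3).

It has *finite slopes at $x$* if for each $w\in K$ there is a bounded set $M\subset Y$ such that
$$F(x,x+\sigma(w-x))\cap(\sigma M+C)\ne\emptyset,\quad\forall\sigma\in(0,1].$$
It has *finite slopes* if this holds at every $x\in K$.

For single-valued $F$, admissibility is exactly (H1)–(H5) with $D=K$. For a scalar admissible $f$, having finite slopes at $x$ means that no directional derivative of $f(x,\cdot)$ at $x$ equals $-\infty$.

A point $x\in K$ is a *core point* if for each $w\in K$ there is $\rho>0$ with $u=x-\rho(w-x)\in K$. If $x$ is a core point, so is $(1-t)z+tx$ for all $z\in K$ and $0<t\le1$.

An admissible $F$ has finite slopes at every core point. Indeed, convexity gives
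$$0\in\rho F(x,x+\sigma(w-x))+\sigma F(x,u)-C,$$
so we may take $M=-\rho^{-1}F(x,u)$. The same argument gives finite slopes at any $x$ for which $F(x,\cdot)$ extends to a compact-valued $C$-convex map on $X$.

**Lemma 2.5** (Fan [7]). *Let $\emptyset\neq D\subseteq K$, and let $G(y)$, $y\in D$, be closed subsets of $K$. Suppose that $G$ is a KKM-mapping, that is, $\operatorname{co}E\subseteq\bigcup_{y\in E}G(y)$ for every finite $E\subseteq D$. Then $\bigcap_{y\in D}G(y)\ne\emptyset$.*

By a *copy* we mean a subset of $K$ of the form $p+rK$, with $p\in X$ and ratio $r>0$. If $r<1$, the copy equals $(1-r)q+rK$, where $q\in K$ is the limit of the iterates of $x\mapsto p+rx$. Since $K$ is bounded, every nonempty open subset of $K$ contains a copy. Every copy contains copies of all smaller ratios. An affine function that is constant on a copy is constant on $K$.

**Lemma 2.6.** *Let $P,Q\subseteq K$ be disjoint convex sets, each containing a copy. Then there is a bounded nonconstant affine function $\ell$ on $K$ with $\ell\ge0$ on $P$ and $\ell\le0$ on $Q$.*

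*Proof.* We may take both copies to have the same ratio $r$. Then $P-Q$ contains a translate of $r(K-K)$, so it has an algebraically interior point in $\operatorname{span}(K-K)$. Since $0\notin P-Q$, the algebraic Hahn–Banach theorem gives a nonzero linear functional on this span that is nonnegative on $P-Q$. This yields a nonconstant affine $\ell$ with the required signs. It is bounded below on one copy and above on another, and hence is bounded on $K$. ∎

### Regular Sets

**Definition 2.7.** The set $K$ is *regular* if $\|a_n\|\to0$ for every sequence of nonnegative functions $a_n\in A(K)$ with $\sum_na_n\le1$ on $K$.

Equivalently, increasing order-bounded sequences in $A(K)$ converge in norm. This is regularity of the positive cone in the sense of [11].

For any sequence $(x_k)$ in $K$, the point $w=\sum_{k\ge1}2^{-k}x_k$ lies in $K$, and every nonnegative affine function $h$ satisfies
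$$h(w)\ge2^{-k}h(x_k),\quad\forall k. \tag{2.3}$$
In particular $h$ is bounded, since otherwise we could choose $h(x_k)\ge4^k$. Thus the condition $\sum a_n\le 1$ in Definition 2.7 may be replaced by pointwise convergence of the series.

**Example 2.8.** If $K$ has a core point $z$, then $K$ is regular. Otherwise, after passing to a subsequence, we would have $a_k(z)\le4^{-k}$ and $a_k(x_k)\ge\delta>0$ for some $x_k\in K$. With $w$ as above, write $z=\alpha w+(1-\alpha)w'$, where $0<\alpha<1$ and $w'\in K$. Then (2.3) gives $4^{-k}\ge\alpha2^{-k}\delta$ for all $k$, which is impossible. This covers all finite-dimensional sets and all centrally symmetric sets.

**Example 2.9.** If every bounded affine function on $K$ is continuous, then $K$ is regular by Dini's theorem. Consider, in the product topology,
$$K_p=\Big\{x\in\mathbb R^{\mathbb N}:x\ge0,\ \sum_n x_n^p\le1\Big\}.$$
A bounded affine function on $K_2$ extends, up to a constant, to a bounded linear functional on $\ell^2$, so it is continuous on $K_2$. Hence $K_2$ is regular. It has no core point, because for each $z\in K_2$ some $w\in K_2$ is dominated by no multiple of $z$.

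The coordinate functions show that $K_1$ is not regular. Nor is the weak* compact set of Radon probability measures on an infinite compact Hausdorff space, as one sees by integrating disjointly supported continuous functions with values in $[0,1]$ and norm one.

## 3. Regular Sets and the Line Segment Principle

This section characterizes regularity by the behaviour of open convex subsets. The main step builds an increasing sequence in $A(K)$ out of Lagrange multipliers.

**Lemma 3.1.** *Let $K$ be regular, let $U\subseteq K$ be open and convex, and let $\ell$ be an affine function on $K$. If $\ell\ge0$ on $U$, then $\ell\ge0$ on $\operatorname{cl}U$.*

*Proof.* For a finite set $S\subset A(K)$, put
$$P(S)=\{x\in K:s(x)\ge0,\ \forall s\in S\},$$
and let $\operatorname{cone}S$ be the set of nonnegative linear combinations of its elements.

**Claim 1.** For each nonempty compact convex $L\subseteq U$ there is a finite nonempty $S\subset A(K)$ whose members are strictly positive on $L$ and for which $P(S)\subseteq U$.

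For each $x\in K\setminus U$, strict separation gives $s\in A(K)$ that is positive on $L$ and negative at $x$. Finitely many of the sets $\{s<0\}$ cover the compact set $K\setminus U$. Take these functions together with the constant $1$.

**Claim 2.** Suppose that all members of $S$ are strictly positive at a point $u$, and that $\psi$ is an affine function with $\psi\ge0$ on $P(S)$. Then $a\le\psi$ on $K$ for some $a\in\operatorname{cone}S$.

The convex set $\{(\psi(x),(-s(x))_{s\in S}):x\in K\}$ misses the open negative orthant. Hence there are $\lambda_0,\lambda_s\ge0$, not all zero, with $\lambda_0\psi\ge\sum_s\lambda_ss$ on $K$. Evaluation at $u$ shows that $\lambda_0>0$, which proves the claim.

Now suppose that $p\in\operatorname{cl}U$ and $\ell(p)=-2\delta<0$. Fix $u\in U$ and put $L_1=\{u\}$. Given a compact convex set $L_n$ with $u\in L_n\subseteq U$, choose $S_n$ by Claim 1 and define
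$$M_n=\{a\in\operatorname{cone}S_n:a\le\ell\text{ on }K\}.$$
This set is nonempty by Claim 2. It is compact in $A(K)$, because the inequality $\sum_s\lambda_ss(u)\le\ell(u)$ bounds the coefficients. In particular, $M_n$ is equicontinuous. Since $a(p)\le-2\delta$ for all $a\in M_n$, there is $x_n\in U$ with
$$a(x_n)\le-\delta,\quad\forall a\in M_n. \tag{3.1}$$
Put $L_{n+1}=\operatorname{co}(P(S_n)\cup\{x_n\})$. This is a compact convex subset of $U$ containing $L_n$, so the construction continues.

Every $b\in M_{n+1}$ is nonnegative on $L_{n+1}\supseteq P(S_n)$. By Claim 2 there is $a\in\operatorname{cone}S_n$ with $a\le b\le\ell$, and then $a\in M_n$. Working downwards from $M_N$, we see that each set
$$\Gamma_N=\Big\{(a_n)\in\prod_nM_n:a_1\le a_2\le\dots\le a_N\Big\}$$
is nonempty. These sets are compact and decreasing, so they have a common element $(a_n)$.

The functions $a_{n+1}-a_n\in A(K)$ are nonnegative, and their sum is at most $\ell-a_1$. Regularity gives $\|a_{n+1}-a_n\|\to0$. However, $a_{n+1}(x_n)\ge0$ because $x_n\in L_{n+1}$, while $a_n(x_n)\le-\delta$ by (3.1). This is a contradiction. ∎

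The equivalence of (i) and (iv) below is a standard consequence of Dini's theorem and monotone approximation. The new content is their equivalence with (ii) and (iii).

**Theorem 3.2.** *For a compact convex set $K$, the following are equivalent:*

(i) *$K$ is regular;*

(ii) *for every open convex $U\subseteq K$ and every $x\in\operatorname{cl}U$, there is $w\in U$ with $(1-t)x+tw\in U$ for all $t\in(0,1]$;*

(iii) *every upper semicontinuous quasiconvex function $g:K\to\mathbb R$ that is lower semicontinuous on each segment is continuous;*

(iv) *every upper or lower semicontinuous affine function on $K$ is continuous.*

*Proof.* (i)⇒(ii). For $t\in(0,1)$, the set
$$W_t=\{w\in U:(1-t)x+tw\in U\}$$
is open. We claim that it is dense in $U$. If not, $U\setminus W_t$ contains a copy $H_0$. Then $H=(1-t)x+tH_0$ is a copy contained in $\operatorname{cl}U\setminus U$. Lemma 2.6 gives a nonconstant affine $\ell$ with $\ell\ge0$ on $U$ and $\ell\le0$ on $H$. By Lemma 3.1, $\ell=0$ on $H$. Thus $\ell$ is constant, a contradiction.

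The space $U$ is locally compact, so Baire's theorem gives $w\in\bigcap_{n\ge2}W_{1/n}$. By convexity of $U$, this point satisfies (ii).

(ii)⇒(iii). If $g$ is not lower semicontinuous at $x$, there is $c<g(x)$ such that $x$ lies in the closure of the open convex set $\{g<c\}$. With $w$ from (ii), we get
$$g(x)\le\liminf_{t\downarrow0}g((1-t)x+tw)\le c,$$
a contradiction.

(iii)⇒(iv). Apply (iii) to the function or to its negative.

(iv)⇒(i). If $a_n\in A(K)$, $a_n\ge0$ and $\sum a_n\le1$, then the sum is affine and lower semicontinuous, hence continuous. By Dini's theorem the series converges uniformly. ∎

## 4. Regular Sets and Strong Vector Equilibrium Problems

We first show that regularity is necessary for existence. The construction places Wald's game of choosing the larger integer [18] inside an arbitrary nonregular set. The blocking argument is in the manner of James [9].

**Theorem 4.1.** *Suppose that $K$ is not regular, and let $0<\varepsilon<1$. Then there is $f:K\times K\to[-1,1]$ such that:*

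(i) *$f$ is affine in each argument and $f(y,x)=-f(x,y)$;*

(ii) *$f(\cdot,y)$ is lower semicontinuous for every $y\in K$;*

(iii) *$\inf_{y\in K}f(x,y)\le-1+\varepsilon$ for every $x\in K$.*

*For any $e\in C\setminus\{0\}$, the bifunction $F(x,y)=\{f(x,y)e\}$ satisfies (H1)–(H5) for every $D$. It is admissible, variational and skew-symmetric, and it has finite slopes, but (2.1) has no solution.*

*Proof.* Choose nonnegative $b_n\in A(K)$ with $\sum b_n\le1$ and $\|b_n\|\not\to0$. The numbers $s_k=\sup_K\sum_{n\ge k}b_n$ decrease to a limit $s>0$. Put $\theta=1-\varepsilon/2$, and fix $k$ with $\theta s_k<s$.

Every tail of the series has supremum at least $s$. We can therefore choose successive disjoint finite sets $I_1,I_2,\dots$ of integers $\ge k$ and points $x_j\in K$ such that the functions
$$a_j=\frac1{s_k}\sum_{n\in I_j}b_n$$
satisfy $a_j(x_j)>\theta$. We have $\sum_{j\ge1}a_j\le1$. Put $a_0=1-\sum_{j\ge1}a_j$, and define
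$$f(x,y)=\sum_{i,j\ge0}\operatorname{sgn}(i-j)\,a_i(x)\,a_j(y).$$
The functions $a_i$, $i\ge0$, are nonnegative and affine with sum $1$. Hence $|f|\le1$ and (i) holds.

Let $c_i(y)=\sum_j\operatorname{sgn}(i-j)a_j(y)$. For fixed $y$, these numbers lie in $[-1,1]$ and increase to $1$. Moreover,
$$f(x,y)=c_0(y)+\sum_{i\ge1}\big(c_i(y)-c_0(y)\big)a_i(x).$$
The terms of this series are nonnegative and continuous in $x$, which proves (ii).

For fixed $x$,
$$f(x_j,x)\ge a_j(x_j)c_j(x)-\big(1-a_j(x_j)\big)\ge\theta\big(1+c_j(x)\big)-1.$$
The right side tends to $1-\varepsilon$. Since $f(x,x_j)=-f(x_j,x)$, we obtain (iii).

Finally, $f(x,\cdot)$ is affine and vanishes at $x$, so $f(x,y)=\lambda_x(y-x)$ for some linear functional $\lambda_x$ on $X$. The assertions about $F$ now follow from (i)–(iii). ∎

We turn to sufficiency. For $y\in K$, define
$$\begin{aligned}
B(y)&=\{x\in K:F(y,x)\subseteq-C\},\\
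N(y)&=\{x\in K:F(y,x)\subseteq-C\setminus\{0\}\},\\
O(y)&=\{x\in K:F(x,y)\nsubseteq-C\}.
\end{aligned}$$
The set $O(y)$ is open whenever $F(\cdot,y)$ is $C$-l.s.c. on $K$.

**Lemma 4.2.** *Suppose that (H1), (H2) and (H4) hold with $D=K$. Then:*

(i) *$B(y)$ and $N(y)$ are convex, $y\in B(y)\setminus N(y)$, and $O(y)\subseteq N(y)\subseteq B(y)$;*

(ii) *if $x\in B(y)$, $z\in N(y)$ and $0<t\le1$, then $(1-t)x+tz\in N(y)$; in particular, $B(y)\subseteq\operatorname{cl}N(y)$ whenever $N(y)\neq\emptyset$;*

(iii) *$B$ is a KKM-mapping.*

*Proof.* The inclusion $O(y)\subseteq N(y)$ is the contrapositive of (H2). The rest of (i), and (ii), follow from (H1), (H4) and $C+(C\setminus\{0\})=C\setminus\{0\}$.

For (iii), suppose that $x\in\operatorname{co}\{y_1,\dots,y_n\}$ belongs to no $B(y_i)$. Then $y_i\in O(x)\subseteq N(x)$ for all $i$. Convexity gives $x\in N(x)$, contrary to (i). ∎

**Lemma 4.3.** *Let $F$ be admissible.*

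(i) *Suppose that $F(x,z)\cap C=\emptyset$. For all small $t>0$, the point $u=x+t(z-x)$ satisfies $F(u,z)\cap C=\emptyset$, and $u\in O(v)$ for every $v\in[x,u)$. In particular, $u\in\operatorname{int}N(x)$.*

(ii) *For every $y\in K$, the set*
$$U(y)=\{z\in K:y+t(z-y)\in N(y)\text{ for some }t\in(0,1]\}$$
*is open and convex, and contains $N(y)$.*

*Proof.* (i) The upper form of (H3) gives $F(u,z)\cap C=\emptyset$ for small $t\in(0,1)$. For $v\in[x,u)$, write $u=(1-s)v+sz$ with $0<s<1$. Then
$$0\in(1-s)F(u,v)+sF(u,z)-C.$$
If $F(u,v)\subseteq-C$, this would force $F(u,z)$ to meet $C$. Hence $u\in O(v)$. Taking $v=x$ gives the last assertion.

(ii) By Lemma 4.2(ii), if the defining condition holds for some $t$, it holds for all smaller positive $t$. Convexity of $U(y)$ then follows from that of $N(y)$.

Let $z\in U(y)$. Applying (i) to $y$ and a point of $N(y)\cap(y,z]$, we get $y+t(z-y)\in\operatorname{int}N(y)$ for some $t\in(0,1]$. The same $t$ works for all points near $z$. ∎

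The next lemma needs no regularity. It separates a point that is not a solution from one of the sets $B(y)$, although the separating function may be discontinuous.

**Lemma 4.4.** *Let $F$ be admissible, and suppose that $x_0\in K$ does not satisfy (2.2). Then there are $y\in K$ with $N(y)\ne\emptyset$ and a bounded affine function $\ell$ such that $\ell\ge0$ on $B(y)$ and $\ell(x_0)<0$.*

*Proof.* Translate so that $x_0=0$. By Lemma 4.3(i), $N(0)$ contains a copy $G_0$. For integers $m,n\ge3$, let $Z_{m,n}$ be the set of all $z\in G_0$ such that
$$F(2z/m,z)\cap C=\emptyset,\qquad K\cap\Big(\frac{2z}m+\frac1n(K-K)\Big)\subseteq O(z/m). \tag{4.1}$$
These countably many sets cover $G_0$. This follows from Lemma 4.3(i), since $O(z/m)$ is open and $K-K$ is bounded.

There are a pair $(m,n)$ and a copy $G\subseteq G_0$ such that $Z=Z_{m,n}$ meets every copy contained in $G$. Otherwise we could choose a decreasing sequence of copies in $G_0$ that avoid the sets $Z_{m,n}$ one after another. By compactness they would have a common point, lying in no $Z_{m,n}$. After shrinking $G$, we may assume that its ratio is at most $1/n$.

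Write the copy $G/m$ as $(1-r)q+rK$ with $q\in K$, and put
$$Q=\bigcup_{0<s<r}\big((1-s)q+sK\big).$$
This is an increasing union of copies, so it is a convex subset of $G/m$. Each $x\in Q$ satisfies
$$(1-\eta)x+\eta K\subseteq Q\quad\text{for all small }\eta>0. \tag{4.2}$$

Choose $z_1\in Z\cap mQ$ and put $y=2z_1/m$. For $z\in Z\cap G$ we have $y-2z/m\in(K-K)/n$. Thus (4.1) gives $y\in O(z/m)$, which means that $z/m\notin B(y)$. By the choice of $G$, the set $B(y)\cap(G/m)$ contains no copy.

On the other hand, $F(y,z_1)\cap C=\emptyset$, so $N(y)$ contains a copy $H$ by Lemma 4.3(i). If there were a point $x\in B(y)\cap Q$, then $(1-\eta)x+\eta H$ would be a copy in $B(y)\cap Q$ for small $\eta$. Hence $B(y)\cap Q=\emptyset$.

Lemma 2.6 now gives a bounded nonconstant affine $\ell$ with $\ell\ge0$ on $B(y)$ and $\ell\le0$ on $Q$. Note that $y/2\in Q$. If $\ell(y/2)=0$, then (4.2) gives $\ell\le0$ on $K$. Then $\ell$ vanishes on $H$ and is constant, which is excluded. Therefore $\ell(y/2)<0\le\ell(y)$, and
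$$\ell(0)=2\ell(y/2)-\ell(y)<0.$$ ∎

We can now prove a Minty-type lemma in which $x_0$ is only required to lie in the closures of the sets $B(y)$.

**Lemma 4.5.** *Let $F$ be admissible, and assume one of the following:*

(a) *$K$ is regular and $F$ has finite slopes;*

(b) *$K$ is regular and $F$ is skew-symmetric;*

(c) *$K$ has a core point;*

(d) *every bounded affine function on $K$ is continuous.*

*Then every $x_0\in\bigcap_{y\in K}\operatorname{cl}B(y)$ satisfies (2.2).*

*Proof.* Suppose that $F(x_0,z)\cap C=\emptyset$ for some $z\in K$.

*Case (a).* Applying Lemma 4.3(i) twice, choose $y\in(x_0,z)$ and $z'\in(y,z)\cap N(y)$. Write $y-x_0=\kappa(z'-y)$ with $\kappa>0$. We have $x_0\in\operatorname{cl}B(y)\subseteq\operatorname{cl}U(y)$. By Theorem 3.2 there is $w\in K$ with
$$(1-\varepsilon)x_0+\varepsilon w\in U(y),\quad\forall\varepsilon\in(0,1).$$
Let $M$ be the bounded set given by Definition 2.4 for $y$ and $w$.

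Fix $\varepsilon\in(0,1)$, and choose $t\in(0,1]$ such that $v=y+t((1-\varepsilon)x_0+\varepsilon w-y)$ lies in $N(y)$. With $R=(1-\varepsilon)\kappa/\varepsilon$, we have
$$w-y=\frac{v-y}{t\varepsilon}+R(z'-y).$$
For small $\sigma>0$, the point $y+\sigma(w-y)$ is therefore a convex combination of $y$, $v$ and $z'$ in which $z'$ has weight $\sigma R$. It follows that
$$F(y,y+\sigma(w-y))\subseteq\sigma R\,F(y,z')-C.$$
The left side meets $\sigma M+C$, so $R^{-1}M$ meets $F(y,z')-C$. The latter set is closed, since $F(y,z')$ is compact. Letting $\varepsilon\to0$, so that $R\to\infty$, we obtain $0\in F(y,z')-C$. This contradicts $z'\in N(y)$.

*Case (b).* Take $y$ and $\ell$ from Lemma 4.4. Skew-symmetry gives $N(y)\subseteq O(y)$, so $N(y)=O(y)$ is nonempty, open and convex. Since $x_0\in\operatorname{cl}B(y)=\operatorname{cl}N(y)$, Lemma 3.1 gives $\ell(x_0)\ge0$, a contradiction.

*Case (c).* The set $K$ is regular by Example 2.8. Its core points are dense, and $N(x_0)$ has nonempty interior, so we may take $z$ to be a core point. The point $y$ of case (a) is then a core point too. Hence $F$ has finite slopes at $y$, which is the only point where case (a) uses this property.

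*Case (d).* The function $\ell$ of Lemma 4.4 is continuous, which contradicts $x_0\in\operatorname{cl}B(y)$. ∎

**Theorem 4.6.** *Let $F$ be admissible, and assume one of the conditions (a)–(d) of Lemma 4.5. Then there is $x_0\in K$ satisfying (2.2), and hence (2.1).*

*Proof.* By Lemma 4.2(iii), $y\mapsto\operatorname{cl}B(y)$ is a KKM-mapping. Apply Lemmas 2.5 and 4.5. ∎

Compactness of $K$ can be replaced by coercivity with respect to a regular set.

**Theorem 4.7.** *Let $K$ be closed and convex, and let $F$ be an admissible bifunction that is skew-symmetric or has finite slopes. Suppose that there is a nonempty regular compact convex set $K_0\subseteq K$ such that each $x\in K\setminus K_0$ satisfies $F(y,x)\nsubseteq-C$ for some $y\in K_0$. Then (2.2) has a solution in $K_0$.*

*Proof.* For finite $E\subset K$, put $K_E=\operatorname{co}(K_0\cup E)$. This compact convex set is regular, because the norm of an affine function on it equals the supremum of its modulus on $K_0\cup E$.

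Theorem 4.6 gives a solution $x_E$ on $K_E$. By (H2), $x_E\in B(y)$ for all $y\in K_E$, and coercivity gives $x_E\in K_0$. Thus the compact sets $\operatorname{cl}(B(y)\cap K_0)$, $y\in K$, have the finite intersection property. Let $x_0$ belong to all of them. For each $z\in K$, Lemma 4.5 applied on $K_{\{z\}}$ gives $F(x_0,z)\cap C\neq\emptyset$. ∎

For variational bifunctions, the hypotheses of [15, Theorem 4.2] need no adjustment, and $D$ need only be dense.

**Theorem 4.8.** *Let $K$ be regular and let $D$ be dense in $K$. If a variational bifunction $F$ satisfies (H2), (H3) and (H5), then there is $x_0\in K$ with*
$$F(x_0,y)\subseteq C,\quad\forall y\in K.$$

*Proof.* Conditions (H1) and (H4) hold on all of $K$, so Lemma 4.2 applies. For $y,z\in K$ and $u=y+t(z-y)$ with $0<t<1$, linearity gives
$$F(u,y)=-\frac t{1-t}F(u,z),\qquad F(y,u)=tF(y,z). \tag{4.3}$$

Fix $y\in D$, and suppose that $F(y,z)\nsubseteq C$. By (H3) and (4.3), $y+t(z-y)\in O(y)$ for some $t\in(0,1)$. The set $O(y)$ is open and contained in $N(y)$. The second identity in (4.3) therefore shows that all points near $z$ belong to $N(y)$. Hence
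$$N(y)=\{z\in K:F(y,z)\nsubseteq C\},$$
and this set is open. If it is empty, we take $x_0=y$. So assume that $N(y)\ne\emptyset$ for every $y\in D$.

**Claim.** $B(y)$ is closed for every $y\in D$.

Let $L\in T(y)$, and let $\xi$ be a continuous linear functional on $Y$ that is nonnegative on $C$. The affine function $x\mapsto-\xi(L(x-y))$ is nonnegative on $N(y)$. By Lemma 3.1 it is nonnegative on $\operatorname{cl}N(y)$. Since $C$ is a closed convex cone, it follows that $\operatorname{cl}N(y)\subseteq B(y)$. The reverse inclusion is Lemma 4.2(ii), and the claim follows.

Lemma 2.5 now gives $x_0\in K$ with $F(y,x_0)\subseteq-C$ for all $y\in D$. If this inclusion failed at some $y\in K\setminus D$, then by (H5) it would fail on a neighbourhood of $y$, and hence at a point of $D$. So it holds for all $y\in K$.

By (4.3), $F(x_0+t(y-x_0),y)\subseteq C$ for all $y\in K$ and $0<t<1$. Condition (H3) then gives $F(x_0,y)\subseteq C$. ∎

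Theorems 3.2, 4.1, 4.6 and 4.8 together give the following characterization.

**Corollary 4.9.** *Fix $Y$, $C$, a compact convex set $K$, and a dense (for instance, self-segment-dense) set $D\subseteq K$. The following are equivalent:*

(i) *every semicontinuous affine function on $K$ is continuous;*

(ii) *(2.1) is solvable for every variational bifunction satisfying (H1)–(H5);*

(iii) *(2.1) is solvable for every admissible skew-symmetric bifunction;*

(iv) *(2.1) is solvable for every admissible bifunction with finite slopes.*

**Remark 4.10.** For solvability of *all* admissible problems on $K$, regularity is necessary by Theorem 4.1, and each of the conditions (c) and (d) of Lemma 4.5 is sufficient. Whether regularity alone is sufficient remains open. A counterexample would have to lack both skew-symmetry and finite slopes, and its domain would have to satisfy neither (c) nor (d).
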